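# A rank property of complementarity problems that characterizes simplicial cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

For complementarity problems over the nonnegative orthant, a stationary point of the natural merit function is known to be a solution whenever the Jacobian has full row-rank. We ask for which proper cones $K\subset\mathbb R^n$ the products $x_iw_i$ can be replaced by $n$ other functions so that this remains true for every system of constraints. The functions are required to be locally Lipschitz, continuously differentiable near almost every boundary point of $K\times K^*$, and of full rank on a dense set of complementary pairs. Under these assumptions the answer will be shown to be exactly the simplicial cones. For any other cone and any such functions, some solvable problem has a spurious local minimizer with a full-rank Jacobian, and some strongly monotone problem has an infeasible Newton trajectory that leaves the cone. For irreducible symmetric cones we also consider functions that are defined only near the strictly complementary pairs of one prescribed rank, with $x,w\ne0$, and have full rank at all of them. The property can then be achieved precisely for the second-order cones of dimensions 3, 5 and 9, and for real semidefinite matrices of orders 4 and 8 with rank or corank one.

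*Keywords:* Complementarity problems, Merit functions, Interior-point methods, Symmetric cones, Topological degree.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed and with nonempty interior), and let $K^*$ be its dual. The Horizontal Complementarity Problem over $K$ consists of finding $x,w\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$H(x,w,y)=0,\quad x\in K,\quad w\in K^*,\quad x^\top w=0,\tag{1}$$

where $H:\mathbb R^{2n+m}\to\mathbb R^r$ is continuously differentiable and $r\le n+m$. This format includes the optimality conditions of conic programs and the constraints of mathematical programs with complementarity constraints [7].

For $K=\mathbb R^n_+$, Andreani, Júdice, Martínez and Martini [2] solve (1) by minimizing $\|F\|^2$ over $x,w\ge0$, with $F=(H,x_1w_1,\dots,x_nw_n)$. Extending a result of [3], they prove that a stationary point at which $F'$ has full row-rank is a solution [2, Theorem 2.1]. We call this the *rank property*. It is evident for unconstrained least squares but, as they point out, it generally fails under bound constraints. It holds for every $H$, and it is what identifies the full-rank cluster points of their algorithm as solutions. Their local analysis uses a different fact, namely that the Jacobian of the products has rank $n$ at strictly complementary pairs.

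Many substitutes for the products are available on other cones. Examples are the Jordan product [1], the natural residual and the Fischer–Burmeister function [9]. Rudolf, Noyan, Papp and Alizadeh [16] and Gowda and Tao [10] studied when complementarity can be expressed by $n$ independent bilinear equations. This is possible for all symmetric cones, and the polyhedral cones for which it is possible are the simplicial ones [10]. On symmetric cones, interior trajectories of the Jordan product have been constructed for monotone problems in the region where this product lies in the cone [13, 19]. Muramatsu and Vanderbei [15] showed that certain primal-dual affine-scaling methods fail for semidefinite programming. These works concern particular functions or particular algebraic forms, and they leave room for a better choice of equations.

In this paper we ask whether any choice, for any other cone, has both features used in [2]. The admissible choices are locally Lipschitz maps with $n$ components, continuously differentiable near almost every boundary point, and of full rank on a dense set of complementary pairs. Theorem 3.1 shows that such a map with the rank property exists if and only if $K$ is simplicial, that is, linearly isomorphic to $\mathbb R^n_+$. No smoothness, symmetry or algebraicity of $K$ is assumed.

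The proof compares complementary pairs that lie on different faces. One may therefore hope to recover the property when the rank of the solution is known in advance. For irreducible symmetric cones, Theorem 4.1 shows that this is possible only in a short list of cases, which come from the complex numbers, the quaternions and the octonions.

Section 2 will relate the rank property to the position of the level sets with respect to the boundary. The main theorem will be proved in Section 3. Solutions of prescribed rank and the maximum steplength will be studied in Section 4. Section 5 contains an example, and Section 6 the conclusions.

**Notation:** We write $z=(x,w)$ and

$$\Omega=K\times K^*,\qquad C=\{z\in\Omega: x^\top w=0\}.$$

The tangent and normal cones to a convex set $S$ at $z$ are $T_S(z)$ and $N_S(z)$. The norm is Euclidean and $\Pi$ is the projection onto $K$. By Moreau's decomposition [14],

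$$\Gamma(u)=(\Pi(u),\,\Pi(u)-u)$$

is a homeomorphism of $\mathbb R^n$ onto $C$ with inverse $(x,w)\mapsto x-w$. We fix a unit vector $e\in\operatorname{int}K\cap\operatorname{int}K^*$. One exists, since otherwise separation would give $v\neq0$ with $v\in K^*$ and $-v\in K$.

## 2. Stationary points and the boundary of the cone

Let $U\subset\mathbb R^{2n}$ be open. A locally Lipschitz map $P:U\to\mathbb R^n$ is a *complementarity map* if its zeros in $\Omega$ are exactly the points of $C\cap U$. A point $z\in U$ is *regular* if $P$ is $C^1$ near $z$ and $P'(z)=[P_x\ \ P_w]$ has rank $n$. The regular points form an open set. We define

$$F(z,y)=\begin{bmatrix}H(z,y)\\P(z)\end{bmatrix},\qquad f=\|F\|^2,$$

and consider the problem

$$\text{Minimize } f(z,y)\ \text{ subject to } z\in\Omega\cap U.\tag{2}$$

If $z\in\Omega$ is regular, $(z,y)$ is *stationary* when $-\nabla f(z,y)\in N_\Omega(z)\times\{0\}$. We say that $P$ has the **rank property** if, for all $m$, $r$ and $H$, every such stationary point at which $F'$ has full row-rank satisfies $F=0$. Only the value and the Jacobian of $H$ at the point are involved, so the definition is unchanged if $H$ is restricted to be affine.

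**Theorem 2.1.** *Let $P$ be a complementarity map, and consider the condition*

$$N_\Omega(z)\subset\operatorname{range}P'(z)^\top\quad\text{for all regular }z\in\Omega.\tag{3}$$

*(a) The rank property implies (3).*

*(b) If each component $P_i$ is positively homogeneous of some degree $\delta_i>0$, then (3) implies the rank property.*

*Proof.* (a) Suppose that $\bar z\in\Omega$ is regular and that $\nu\in N_\Omega(\bar z)$ is not in the range of $P'(\bar z)^\top$. Take $m=0$, $r=1$ and

$$H(z)=1-\big(\nu+P'(\bar z)^\top P(\bar z)\big)^\top(z-\bar z).$$

Then $\nabla f(\bar z)=-2\nu$, the rows of $F'(\bar z)$ are independent, and $F(\bar z)\ne0$.

(b) At a stationary point, $F'^\top F=(-\nu,0)$ with $\nu\in N_\Omega(z)$. By (3), $\nu=P'^\top\lambda$ for some $\lambda$, so $F'^\top(H,P+\lambda)=0$. Full row-rank gives $H=0$ and $\lambda=-P$. Since $\Omega$ is a cone, $\nu^\top z=0$. By Euler's identity,

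$$0=P(z)^\top P'(z)z=\sum_i\delta_iP_i(z)^2 .$$

Hence $P(z)=0$. □

For $K=\mathbb R^n_+$ and $P_i=x_iw_i$, a point of $\Omega$ is regular when $x+w>0$. If $x_i=0$ at such a point, $\nabla P_i$ is a nonzero multiple of the normal to the constraint $x_i\geq0$, and similarly if $w_i=0$. Thus (3) holds, and we recover [2, Theorem 2.1(b)].

Condition (3) says that the level sets of $P$ are tangent to the boundary. We will need a strong form of its failure. A regular point $z\in\partial\Omega$ is a **crossing point** if

$$N_\Omega(z)\cap\operatorname{range}P'(z)^\top=\{0\}.\tag{4}$$

By separation, (4) holds if and only if $\ker P'(z)$ meets $\operatorname{int}T_\Omega(z)$. Since $N_\Omega(z)\neq\{0\}$ on the boundary, a crossing point violates (3).

**Theorem 2.2.** *Let $P$ be a complementarity map with $C\subset U$, let $\bar z$ be a crossing point, and let $m\ge0$ and $1\le r\le n+m$.*

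*(a) There is an affine $H$ such that (1) is solvable and $(\bar z,0)$ is a stationary point of (2) at which $F\ne0$ and $F'$ has full row-rank.*

*(b) There is a $C^1$ map $H$ with the same properties for which $(\bar z,0)$ is a strict local minimizer. After any sufficiently small $C^1$ perturbation of this $H$, problem (2) still has a local minimizer at which $F\neq0$ and $F'$ has full row-rank.*

*(c) There is a map $H(z)=w-Mx-q$, with $M+M^\top$ positive definite, for which a trajectory of*

$$\dot z=-F'(z)^{-1}F(z)\tag{5}$$

*starts in $\operatorname{int}\Omega$ and leaves $\Omega$ through $\bar z$, with $F'$ nonsingular and $F\neq0$ along it.*

*Proof.* Choose $k\in\ker P'(\bar z)\cap\operatorname{int}T_\Omega(\bar z)$. The level set of $P$ through $\bar z$ contains a curve with velocity $k$, so it meets $\operatorname{int}\Omega$. There $x^\top w>0$, and therefore $P(\bar z)\ne0$.

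(a) The vector $g_0=P'(\bar z)^\top P(\bar z)$ is nonzero, so (4) gives $g_0\notin N_\Omega(\bar z)$. Every $(x,w)\in\Omega$ is the midpoint of the points $(2x,0)$ and $(0,2w)$ of $C$. Hence $g_0^\top(z^*-\bar z)>0$ for some $z^*\in C$. Take a nonzero $\nu\in N_\Omega(\bar z)$ so small that $g=g_0+\nu$ satisfies $g^\top(z^*-\bar z)=\beta^2$ with $\beta>0$. Define

$$H_1=\beta-\beta^{-1}g^\top(z-\bar z),\qquad H_j=a_j^\top(z-\bar z,y),\quad j=2,\dots,r,$$

with $a_j$ orthogonal to $(z^*-\bar z,0)$.

By (4), $g$ is independent of the rows of $P'(\bar z)$. The hyperplane available for the $a_j$ spans $\mathbb R^{2n+m}$ together with $(g,0)$, and $r+n\le2n+m$. So the $a_j$ can be chosen to give $F'(\bar z,0)$ full row-rank. Finally, $H(z^*,0)=0$ and $\nabla f(\bar z,0)=(-2\nu,0)$.

(b) Near $(\bar z,0)$ replace $H_1$ by

$$\big[\beta^2+\|P(\bar z)\|^2-\|P(z)\|^2-2\nu^\top(z-\bar z)+\|z-\bar z\|^2+\|y\|^2\big]^{1/2},$$

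using a cutoff function that leaves $H_1$ unchanged near $(z^*,0)$. The value and gradient at $(\bar z,0)$ are the same as before. On the feasible part of a small closed ball about this point,

$$f(z,y)\ge f(\bar z,0)+\|z-\bar z\|^2+\|y\|^2 .$$

Shrink the ball so that $F\ne0$ and $F'$ has full row-rank on it. Both conditions survive a small $C^1$ perturbation of $H$, and the minimum of the perturbed merit function over the feasible part of the ball is attained in the open ball.

(c) The $n$-dimensional subspaces complementary to $\ker P'(\bar z)$ form a nonempty open set, and graphs of matrices are dense among all $n$-dimensional subspaces. So the polynomial $M\mapsto\det(P_x+P_wM)$ is not identically zero. Choose $M$ outside its zero set with $M+M^\top$ positive definite. Then $F'(\bar z)$ is nonsingular for every $q$.

Take a solution $d$ of $P'(\bar z)d=-P(\bar z)$. Subtracting a large multiple of $k$, we may assume that $-d\in\operatorname{int}T_\Omega(\bar z)$. Choose $q$ so that $H(\bar z)=-H'd$. Then $F'(\bar z)d=-F(\bar z)$.

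For small $|t|$, the local inverse of $F$ defines $z(t)=F^{-1}(\exp(-t)F(\bar z))$. This curve solves (5) and has $\dot z(0)=d$, so it lies in $\operatorname{int}\Omega$ for small $t<0$. For a nonzero $\nu\in N_\Omega(\bar z)$ we have $\nu^\top d>0$, so it lies outside $\Omega$ for small $t>0$. □

The trajectory in (c) is not required to satisfy $H=0$. On the orthant, with $P_i=x_iw_i$, no trajectory behaves in this way, because (5) gives $x_i(t)w_i(t)=\exp(-t)x_i(0)w_i(0)>0$.

## 3. Cones that admit the rank property

The map $P=(x^\top w,0,\dots,0)$ has no regular points when $n\ge2$, so it has the rank property trivially. The following assumption excludes such maps.

**Assumption R.** $C\subset U$, the regular points of $C$ are dense in $C$, and $P$ is $C^1$ near almost every point of $\partial\Omega\cap U$ with respect to surface measure.

On a symmetric cone, this assumption holds for the three complementarity maps [9]

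$$x\circ w,\qquad x-\Pi(x-w),\qquad x+w-(x^2+w^2)^{1/2}.$$

Indeed, they are smooth near the points of $\Omega$ at which $x-w$ is invertible [17], and these include almost all boundary points (see the parametrization in Section 3.2). At such points of $C$, the matrix $P_x+P_w$ is multiplication by $x+w\in\operatorname{int}K$ in the first case and the identity in the other two.

**Theorem 3.1.** *For a proper cone $K$, the following statements are equivalent.*

1. *$K$ is simplicial.*
2. *Some complementarity map satisfying Assumption R has the rank property.*
3. *Some complementarity map satisfying Assumption R has no crossing points.*

*In particular, if $K$ is not simplicial, the conclusions of Theorem 2.2 hold for every complementarity map satisfying Assumption R.*

For the proof we cut $\Omega$ into the $n$-dimensional slices $x-w=u$, each of which contains exactly one point of $C$. In the absence of crossing points, $P$ sends the boundaries of almost every line of slices into a null set. A degree argument then shows that different slices have isomorphic tangent cones at their complementary pairs. One of these cones is $K$. If $K$ is not simplicial, another one has more direct factors than $K$.

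### 3.1. Regular complementary pairs

For $u\in\mathbb R^n$ and $(x,w)=\Gamma(u)$, let

$$\Sigma_u=\{s\in\mathbb R^n:\Gamma(u)+(s,s)\in\Omega\},\qquad T_u=T_K(x)\cap T_{K^*}(w).$$

Since $\Gamma(u)+(e,e)\in\operatorname{int}\Omega$, the interior of $\Sigma_u$ consists of the $s$ with $\Gamma(u)+(s,s)\in\operatorname{int}\Omega$. For the same reason, $T_u$ is the tangent cone to $\Sigma_u$ at $0$ and has nonempty interior. When $\Gamma(u)$ is regular we put $A_u=P_x+P_w$, evaluated at $\Gamma(u)$.

**Lemma 3.1.** *If $\Gamma(u)$ is a regular point of a complementarity map, then $A_u$ is nonsingular and $\Pi$ is $C^1$ near $u$.*

*Proof.* Near $\Gamma(u)$, the set $P^{-1}(0)$ is a $C^1$ manifold of dimension $n$. A neighbourhood of $u$ is mapped into it by $\Gamma$, continuously and injectively. By invariance of domain, this manifold coincides with $C$ near $\Gamma(u)$.

Any two points of $C$ satisfy

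$$(x-x')^\top(w-w')=-x^\top w'-x'^\top w\le0.$$

Hence $\xi^\top\eta\le0$ for every tangent vector $(\xi,\eta)\in\ker P'(\Gamma(u))$. If $A_u\xi=0$, then $(\xi,\xi)$ is such a vector, so $\xi=0$. The last assertion follows from the implicit function theorem applied to $P(x,x-u)=0$, which has the continuous solution $x=\Pi(u)$. □

**Lemma 3.2.** *Suppose that $\Pi$ is differentiable at $u\notin K\cup(-K^*)$ and that $T_u$ is pointed. Then $T_u$ is linearly isomorphic to a product of two proper cones of positive dimension.*

*Proof.* Let $(x,w)=\Gamma(u)$, so that $x\neq0$ and $w\ne0$. Put

$$S=\Pi'(u),\qquad L_1=\operatorname{range}S,\qquad L_2=\operatorname{range}(I-S).$$

Differentiating the inclusions $\Pi(u+tv)\in K$ and $\Pi(u+tv)-(u+tv)\in K^*$ in all directions $v$ gives

$$L_1\subset T_K(x),\qquad L_2\subset T_{K^*}(w).\tag{6}$$

The subspace $L_1\cap L_2$ therefore lies in $T_u$ and is trivial. Thus $\mathbb R^n=L_1\oplus L_2$.

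For $|t|<1$ we have $\Pi(u+tx)=(1+t)x$ and $\Pi(u+tw)=x$. So $Sx=x$ and $Sw=0$, and both $L_1$ and $L_2$ are nonzero.

Let $s=s_1+s_2\in T_u$ with $s_i\in L_i$. By (6), $s_2=s-s_1\in T_K(x)$ and $s_2\in T_{K^*}(w)$. Hence $s_2\in T_u$, and in the same way $s_1\in T_u$. Therefore

$$T_u=(T_u\cap L_1)\oplus(T_u\cap L_2).$$

As $T_u$ is proper, each summand is proper in its subspace. □

### 3.2. The image of the boundary

For $a\in e^\perp$ and $u\in\mathbb R^n$, let $\theta(a,u)$ be the least $\theta$ such that $(a+\theta e,\,a+\theta e-u)\in\Omega$. This function is finite, convex and positively homogeneous, hence Lipschitz. In the linear coordinates $(a,u,\theta)$, the set $\Omega$ is its epigraph. Consequently

$$\varphi(a,u)=\big(a+\theta(a,u)e,\ a+\theta(a,u)e-u\big)$$

is a bi-Lipschitz map of $e^\perp\times\mathbb R^n$ onto $\partial\Omega$.

**Lemma 3.3.** *Suppose that $P$ satisfies Assumption R and has no crossing points, and fix $v\in\mathbb R^n$. For almost every $u_0$, the set*

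$$E=\{P(z): z\in\partial\Omega\cap U,\ x-w\in u_0+\mathbb Rv\}\tag{7}$$

*has Lebesgue measure zero.*

*Proof.* Let $\mathcal N$ be the set of $(a,u)$ such that $\varphi(a,u)\in U$ and $P$ is not $C^1$ near $\varphi(a,u)$. It is a Borel null set. By Fubini's theorem, for almost every $u_0$ the set of $(a,t)\in e^\perp\times\mathbb R$ with $(a,u_0+tv)\in\mathcal N$ is null.

Fix such a $u_0$ and put $\psi(a,t)=\varphi(a,u_0+tv)$. Then $E$ is the image of the locally Lipschitz map $G=P\circ\psi$, whose domain is an open subset of an $n$-dimensional space. By Rademacher's theorem, at almost every $(a,t)$ in this domain $\psi$ is differentiable and $P$ is $C^1$ near $z=\psi(a,t)$. There $G'=P'(z)\psi'$.

If $z$ is not regular, $G'$ is singular. If $z$ is regular, then (4) fails, so there is a nonzero $\nu=P'(z)^\top\lambda\in N_\Omega(z)$. The function $\nu^\top\psi$ is maximal at $(a,t)$. Hence $\lambda^\top G'=\nu^\top\psi'=0$, and again $G'$ is singular. Thus $\det G'=0$ almost everywhere, and the area formula [6] shows that $E$ is null. □

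### 3.3. Comparison of two slices

We use the homotopy invariance of the Brouwer degree in the following form [12]. If $O$ is bounded and relatively open in $\mathbb R^n\times[0,1]$, the map $g$ is continuous on $\overline O$, and $g\ne p$ on the relative boundary of $O$, then $\deg(g(\cdot,t),O_t,p)$ does not depend on $t$. Here $O_t$ is the section of $O$ at $t$.

**Lemma 3.4.** *Let $P$ be a complementarity map with $C\subset U$. Suppose that $\Gamma(u_0)$ and $\Gamma(u_1)$ are regular and that the set (7), with $v=u_1-u_0$, is null. Then*

$$A_{u_0}T_{u_0}=A_{u_1}T_{u_1}.$$

*Proof.* Put $u_t=u_0+tv$ and $g_t(s)=P(\Gamma(u_t)+(s,s))$. By compactness and Lemma 3.1, there is $\delta>0$ such that $g_t(s)$ is defined for $\|s\|\le\delta$ and $t\in[0,1]$, and such that $g_0$ and $g_1$ are diffeomorphisms on a neighbourhood of the closed ball of radius $\delta$. Let

$$O=\{(s,t)\in\mathbb R^n\times[0,1]:\ \|s\|<\delta,\ \Gamma(u_t)+(s,s)\in\operatorname{int}\Omega\}.$$

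The only point of $C$ with $x-w=u_t$ is $\Gamma(u_t)$. So $g_t(s)\neq0$ on the compact set defined by $t\in[0,1]$, $s\in\Sigma_{u_t}$ and $\|s\|=\delta$. Let $\varepsilon>0$ be a lower bound for $\|g_t(s)\|$ on that set. At every other point of the relative boundary of $O$ we have $\Gamma(u_t)+(s,s)\in\partial\Omega$, and hence $g_t(s)\in E$. It follows that

$$\deg(g_0,O_0,p)=\deg(g_1,O_1,p)\qquad\text{whenever }\|p\|<\varepsilon,\ p\notin E.$$

For $i=0,1$, this degree is $\pm1$ if $p$ belongs to the open set $D_i=g_i(O_i)$, and $0$ otherwise. Therefore $D_0$ and $D_1$ agree in the open ball of radius $\varepsilon$, apart from the null set $E$. Since they are open, their closures agree in that ball. Now

$$\overline{D_i}=g_i\big(\Sigma_{u_i}\cap\{\|s\|\le\delta\}\big),$$

and the tangent cone to this set at $0$ is $g_i'(0)T_{u_i}=A_{u_i}T_{u_i}$. □

*Proof of Theorem 3.1.* If $K=B\,\mathbb R^n_+$ with $B$ nonsingular, take $P_i=(B^{-1}x)_i(B^\top w)_i$. This map satisfies Assumption R, and it has the rank property by Theorem 2.1(b). Statement 2 implies statement 3 by Theorem 2.1(a).

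Assume statement 3. Let $k$ be the largest number such that $K$ is linearly isomorphic to a product of $k$ proper cones of positive dimension. A change of variables $(x,w)\mapsto(Bx,B^{-\top}w)$ preserves duality, complementarity, Assumption R and crossing points. So we may suppose that

$$K=K_1\times\dots\times K_k.$$

If all factors have dimension one, $K$ is simplicial. Suppose, on the contrary, that $K_1\subset\mathbb R^{n_1}$ with $n_1\ge2$.

The sets $K_1\setminus\{0\}$ and $(-K_1^*)\setminus\{0\}$ are nonempty, disjoint and closed in the connected space $\mathbb R^{n_1}\setminus\{0\}$, so they do not cover it. Hence the vectors $u$ whose first block lies outside $K_1\cup(-K_1^*)$ form a nonempty open set $W$.

By Assumption R, the set of $u$ for which $\Gamma(u)$ is regular is open and dense. Choose $u_0\in-\operatorname{int}K^*$ and $u_1\in W$ in this set. By Lemma 3.3, after translating both by the same small vector we may also assume that (7) is null for $v=u_1-u_0$.

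Since $\Gamma(u_0)=(0,-u_0)$ with $-u_0\in\operatorname{int}K^*$, we have $T_{u_0}=K$. By Lemmas 3.1 and 3.4, $T_{u_1}$ is linearly isomorphic to $K$. In particular it is pointed.

Projections and tangent cones act block by block. Therefore $T_{u_1}$ is the product of the $k$ analogous cones associated with $K_1,\dots,K_k$, and all of them are proper. By Lemma 3.1, the projection onto $K_1$ is differentiable at the first block of $u_1$. Lemma 3.2 then splits the first of these cones into two proper factors. Thus $K$ is isomorphic to a product of $k+1$ proper cones, which contradicts the choice of $k$. □

The restriction of $P$ to a smaller open set containing $C$ still satisfies Assumption R. Hence, for a nonsimplicial cone, crossing points occur in every neighbourhood of $C$.

## 4. Local results

In this section $P$ is needed only near a part of $C$, so Theorem 3.1 does not apply. We first determine when the rank property can hold around all solutions of a given rank. We then show that, even in those cases, the steplength property of [2] is lost.

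### 4.1. Solutions of prescribed rank

Let $K=K^*$ be the cone of squares of a simple Euclidean Jordan algebra $V$ of dimension $n$ and rank $\rho\ge2$. Thus $K$ is a second-order cone with $n\geq3$, or a cone of positive semidefinite Hermitian matrices of order $\rho\geq3$ over the reals, the complex numbers, the quaternions or (for $\rho=3$) the octonions [8]. For $1\le p\le\rho-1$ put

$$C_p=\{(x,w)\in C:\ \operatorname{rank}x=p,\ \operatorname{rank}w=\rho-p\}.$$

**Theorem 4.1.** *There is a complementarity map on a neighbourhood of $C_p$ that is regular at every point of $C_p$ and has the rank property if and only if one of the following holds:*

*(a) $K$ is a second-order cone and $n\in\{3,5,9\}$;*

*(b) $K$ is the cone of real positive semidefinite matrices of order $\rho\in\{4,8\}$, and $p\in\{1,\rho-1\}$.*

*In these cases the map can be chosen real-analytic.*

*Proof.* We recall some standard facts [8]. An idempotent $c$ gives the orthogonal Peirce decomposition $V=V_1(c)\oplus V_{1/2}(c)\oplus V_0(c)$. The idempotents of rank $p$ form a compact connected manifold $J_p$, whose tangent space at $c$ is $V_{1/2}(c)$. The elements of $K$ of rank $p$ form a manifold $K^{(p)}$. If $x\in K^{(p)}$ has support idempotent $c$, the tangent space to $K^{(p)}$ at $x$ is $V_1(c)\oplus V_{1/2}(c)$, and $N_K(x)=-(K\cap V_0(c))$ spans its orthogonal complement.

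*Necessity.* Shrink $U$ so that all its points are regular, and let $Z=(K^{(p)}\times K^{(\rho-p)})\cap U$. For $z\in Z$, the cone $N_\Omega(z)$ spans $(T_zZ)^\perp$. By Theorem 2.1(a),

$$\ker P'(z)\subset T_zZ.$$

Thus $P|_Z$ has constant rank $\dim Z-n$. By the constant rank theorem, each point of $Z$ has a neighbourhood in $Z$ whose image under $P$ is a $C^1$ submanifold, with tangent space $P'(z)T_zZ$ at $P(z)$. All points of $C_p$ are mapped to $0$. Consequently the subspace $P'(z)T_zZ$ is locally constant for $z\in C_p$.

Let $\mathbf 1$ be the unit of $V$. Since $J_p$ is connected, this subspace is one and the same space $L$ at all the points $z_c=(c,\mathbf 1-c)$, $c\in J_p$. At such a point,

$$T_{z_c}Z=\big(V_1(c)\oplus V_{1/2}(c)\big)\times\big(V_0(c)\oplus V_{1/2}(c)\big),$$

so $\dim L=\dim Z-n=\dim V_{1/2}(c)$. The linear map

$$V_{1/2}(c)\to L,\qquad \xi\mapsto P'(z_c)(\xi,\xi),$$

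is injective by Lemma 3.1. It is therefore an isomorphism, and it depends continuously on $c$. Hence the tangent bundle of $J_p$ is trivial.

For a second-order cone, $J_1$ is the sphere $S^{n-2}$, which is parallelizable only for $n-2\in\{1,3,7\}$ [4, 11]. For real matrices of order $\rho\geq3$, $J_p$ is the Grassmannian of $p$-planes in $\mathbb R^\rho$. It is parallelizable only if $\rho\in\{4,8\}$ and $p\in\{1,\rho-1\}$ [18]. In the remaining cases $J_p$ is a complex or quaternionic Grassmannian or the octonionic projective plane. These have cell decompositions with cells of even dimension only. Their Euler characteristic is thus positive, and they are not parallelizable.

*Sufficiency.* In each case we construct a complementarity map with positively homogeneous components, regular on all of $U$, such that $\Omega\cap U$ is a union of level sets of $P$. Every vector of $N_\Omega(z)$ is then orthogonal to the tangent space $\ker P'(z)$ of the level set through $z$. So (3) holds and Theorem 2.1(b) applies.

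In case (a), identify $\mathbb R^{n-1}$ with the complex numbers, the quaternions or the octonions. Write $x=(x_0,\xi)$ and $w=(w_0,\eta)$, and let $U=\{x_0>0,\ w_0>0,\ \xi^\top\eta<0\}$. Define

$$P(x,w)=\big(x_0^2-\|\xi\|^2,\ \ w_0^2-\|\eta\|^2,\ \ \operatorname{Im}(\bar\xi\eta)\big)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}.$$

The set $\Omega\cap U$ is described by the nonnegativity of the first two components. These can be varied independently through $x_0$ and $w_0$, without changing the last block. The last block can be varied arbitrarily through $\eta$, because multiplication by $\bar\xi\ne0$ is invertible. Thus $P$ is regular on $U$.

Since $\operatorname{Re}(\bar\xi\eta)=\xi^\top\eta$ and $\|\bar\xi\eta\|=\|\xi\|\|\eta\|$, the last block vanishes on $U$ exactly when $\eta$ is a negative multiple of $\xi$. Hence $P^{-1}(0)=C_1=C\cap U$.

In case (b) we may assume that $p=1$, exchanging $x$ and $w$ if necessary. Identify $\mathbb R^\rho$ with the quaternions or the octonions, with imaginary units $i_1,\dots,i_{\rho-1}$. For a unit vector $v$, the columns of

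$$Q=Q(v)=[\,i_1v\ \cdots\ i_{\rho-1}v\,]$$

are an orthonormal basis of $v^\perp$, and $Q(-v)=-Q(v)$. Let $U$ be the set of pairs of symmetric matrices $(X,W)$ such that the largest eigenvalue of $X$ is simple and positive, with unit eigenvector $v$, and $Q^\top WQ$ is positive definite. Define

$$P(X,W)=\big(Q^\top XQ,\ \ \det W,\ \ Q^\top Wv\big).$$

This does not depend on the sign of $v$, so it is analytic on $U$. Its values lie in a space of dimension $\rho(\rho-1)/2+1+(\rho-1)=n$.

On $U$, the matrix $X$ is positive semidefinite if and only if $Q^\top XQ$ is. By a Schur complement, $W$ is positive semidefinite if and only if $\det W\ge0$. Thus $\Omega\cap U$ is a union of level sets. The equation $P=0$ says that $X$ is a positive multiple of $vv^\top$ and $Wv=0$. Hence $P^{-1}(0)=C_1=C\cap U$.

It remains to check regularity. The variation $(QYQ^\top,0)$, with $Y$ symmetric, leaves $v$ fixed and changes only the first block of $P$, by $Y$. The variation $(0,vv^\top)$ changes only the second, by $\det(Q^\top WQ)>0$. The variation $(0,Qbv^\top+vb^\top Q^\top)$ changes the third by $b$. So $P'$ has rank $n$. □

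### 4.2. The maximum steplength

On the orthant, a fraction of the Newton step arbitrarily close to one can be taken from every interior point sufficiently near a full-rank solution [2, Theorem 4.1]. Where the cone is curved, no complementarity map has this property for the pure Newton step. In the next statement $K$ is again any proper cone.

**Theorem 4.2.** *Let $z^*=\Gamma(u^*)$ be a regular point of a complementarity map, and suppose that $\Pi'(u^*)$ is not idempotent. Let $H(z)=x-w-u^*$. Then $F'(z^*)$ is nonsingular, but for every $\alpha>0$ there are points $z\in\operatorname{int}\Omega$ arbitrarily close to $z^*$ with*

$$z-\alpha F'(z)^{-1}F(z)\notin\Omega.\tag{8}$$

*Proof.* Nonsingularity follows from Lemma 3.1. Choose $v$ with $\Pi'(u^*)^2v\ne\Pi'(u^*)v$. For small $\tau>0$ put $u=u^*-\tau v$, $S=\Pi'(u)$ and $z=(x,w)=\Gamma(u)$. By continuity, $S^2v\ne Sv$. Since $P\circ\Gamma=0$, the Newton direction at $z$ is $\tau\Gamma'(u)v$, and its first block is $\xi=\tau Sv$.

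The nonnegative function $w^\top\Pi(\cdot)$ vanishes at $u$, so $w^\top\xi=0$. If $x+\alpha\xi\in K$, then $(x+t\xi,w)\in C$ for $0\le t\le\alpha$, that is, $\Pi(u+t\xi)=x+t\xi$. This gives $S\xi=\xi$, contrary to the choice of $v$. Thus (8) holds at $z$. Since $\Omega$ is closed and the Newton direction is continuous, (8) also holds at interior points near $z$. □

At a point of $C_p$, the derivative $\Pi'$ has the eigenvalues $\lambda/(\lambda+\mu)\in(0,1)$, where $\lambda$ and $\mu$ are positive eigenvalues of $x$ and $w$ [17]. So Theorem 4.2 applies to all the maps of Theorem 4.1.

## 5. An example

The failure predicted by Theorem 3.1 can be checked by hand for the Jordan product on the second-order cone of $\mathbb R^3$:

$$P=(x^\top w,\ \ x_0w_1+w_0x_1,\ \ x_0w_2+w_0x_2).$$

Take $m=0$ and the single equation

$$H=19-4x_0-5x_1-4x_2-4w_0-4w_1-w_2.$$

Problem (1) has the solution $x=(19/4,0,0)$, $w=0$. At $\bar x=(1,1,0)$, $\bar w=(2,0,1)$ we find $F=(1,2,2,1)$ and

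$$F'=\begin{bmatrix}-4&-5&-4&-4&-4&-1\\2&0&1&1&1&0\\0&2&0&1&1&0\\1&0&2&0&0&1\end{bmatrix},\qquad F'^\top F=(1,-1,0,0,0,0).$$

The point is stationary, since $x_0-x_1\ge0$ on $K$ with equality at $\bar x$. The last three rows of $F'$ are independent, and columns 3, 4 and 6 show that $F'^\top F$ is not a combination of them. Hence $F'$ has full row-rank, although $f=10$.

## 6. Conclusions

Among complementarity maps that satisfy Assumption R, the rank property of the natural merit function is available exactly for simplicial cones. For every other proper cone, each such map admits spurious local minimizers with full-rank Jacobians, as well as infeasible Newton trajectories that leave the cone on strongly monotone problems. For irreducible symmetric cones, prescribing the rank of a strictly complementary solution with $x,w\neq0$ restores the property only in the cases of Theorem 4.1.

These results do not cover maps that fail to be Lipschitz at the boundary, such as those built from Cholesky factors [5], maps that change during the iteration, or reformulations in additional variables. The spurious stationary points of Theorem 2.2 are also not claimed to come from monotone problems. Future work could determine which cones admit the rank property when $H$ is restricted to that class.
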